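\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\newcommand{\Sp}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\tp}{^\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Linear Terms Can a Spherically Convex Quadratic Function Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all vectors $b$ for which some symmetric matrix $A$ makes $\ip{Ax}{x}+\ip bx$ spherically convex on the unit vectors of $\R^n$ with positive coordinates, where $n\ge3$. A matrix of rank at most two always suffices. As a consequence, every such $b$ with $b_1>0$ satisfies
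\[
\sum_{i=2}^n\max(b_i+\beta b_1,0)\le\gamma b_1,\qquad
\beta=\sqrt{6\sqrt3-9},\quad\gamma=\sqrt{14\sqrt3-24},
\]
and neither constant can be improved uniformly in $n$. The number $\beta$ first appeared in a sufficient condition of Bolton and N\'emeth for special diagonal matrices. We show that allowing all symmetric matrices lowers it by exactly $\gamma/n+O(n^{-2})$. We also determine the possible linear terms for the Lorentz cone in dimension at least three and for the cone of real positive semidefinite matrices of order at least three. For these two cones, quadratic parts of rank at most one suffice.
\end{abstract}

\section{Introduction}

The starting point of this paper is an example of Bolton and N\'emeth \cite{BN}. They consider functions
\[
f(x)=\ip{Ax}{x}+\ip bx
\]
on the set of unit vectors of $\R^n$, $n\ge3$, with positive coordinates. When $A=0$, spherical convexity of $f$ means that no component of $b$ is positive. Their example shows that a quadratic part can compensate for one positive component. If
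\begin{equation}\label{eq:BNsuff}
b_1>0,\qquad b_i\le-\beta b_1\quad(2\le i\le n),\qquad\text{where }\beta=\sqrt{6\sqrt3-9}\approx1.180,
\end{equation}
then a suitable diagonal $A$ makes $f$ spherically convex \cite[Theorem 6]{BN}. In the other direction, they prove that spherical convexity forces
\begin{equation}\label{eq:BNnec}
b_i+b_j\le0\qquad(i\ne j),
\end{equation}
whatever $A$ is \cite[Theorem 1(iii)]{BN}. In their introduction they ask for the best upper bounds on the components of $b$, and suggest that the components may be linked by relations not yet known.

The question can be posed with $A$ prescribed or with $A$ free. We answer it completely with $A$ free. Call $b$ \emph{admissible} if $f$ is spherically convex for at least one symmetric $A$. There are three reasons to look for the admissible vectors.
\begin{enumerate}
\item The inequalities that describe them are the strongest necessary conditions for spherical convexity that involve $b$ alone.
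\item They identify the linear functions that can be made spherically convex by adding a quadratic form. The corresponding Euclidean question is trivial, so any restriction on $b$ is an effect of curvature.
\item The constant $\beta$ comes from a computation with one particular quadratic form. Conditions \eqref{eq:BNsuff} and \eqref{eq:BNnec} leave open whether other forms can bring it down to $1$.
\end{enumerate}

To our knowledge, \eqref{eq:BNsuff} and \eqref{eq:BNnec} are the best previous bounds for admissible vectors with a positive component. The case $b=0$ was settled for the orthant and the Lorentz cone by Ferreira and N\'emeth \cite{FN}. Spherical quasi-convexity of quadratic forms is studied in \cite{FNX}, and non-homogeneous quadratic functions on hyperbolic space in \cite{FNZ}.

Our results, all for $n\ge3$, are the following.
\begin{enumerate}
\item A vector $b$ with $b_1>0$ is admissible if and only if an explicit system of $n-1$ convex inequalities has a solution in a cube of dimension $n-1$. The quadratic part can then be taken of the form $-x_1\ip ax$ with $a\in\R^n_+$ (Theorem \ref{th:main}). Diagonal matrices do not suffice (Example \ref{ex}).
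\item Let $\beta_n$ be the least $y$ such that $(1,-y,\dots,-y)\tp\in\R^n$ is admissible. Then $1<\beta_n<\beta$ and
\[
\beta_n=\beta-\frac\gamma n+O(n^{-2}),\qquad\text{where }\gamma=\sqrt{14\sqrt3-24}\approx0.499.
\]
Thus the constant in \eqref{eq:BNsuff} can be lowered in each dimension, but no lower constant works in all dimensions (Theorem \ref{th:sharp}).
\item Every admissible $b$ with $b_1>0$ nearly satisfies \eqref{eq:BNsuff}: the violations of its $n-1$ upper bounds add up to at most $\gamma b_1$. No smaller constant independent of $n$ has this property (Theorem \ref{th:sharp}).
\item If the orthant is replaced by the Lorentz cone, then $b$ is admissible if and only if $b_1<0$ or $b=0$ (Theorem \ref{th:lor}). For the cone of real positive semidefinite matrices of order $r\ge3$, we characterize admissibility by an explicit condition on eigenvalues. There the analogue of $\beta_n$ equals $1+\sqrt{2-2/(r-1)}$ (Theorem \ref{th:psd}).
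\end{enumerate}

The remaining sections are arranged in this way:
\begin{itemize}
\item[-] Section 2 fixes the notation.
\item[-] Section 3 recalls the second order test for spherical convexity and an optimality condition for minimax problems.
\item[-] Section 4 contains the results and their proofs, first for the orthant and then for the other two cones.
\item[-] Section 5 compares the three answers and lists open questions.
\end{itemize}

\section{Basic terminology}

Throughout, $n\ge3$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e^1,\dots,e^n$ for the standard basis of $\R^n$, $I$ for an identity matrix, and $\Sp=\{x\in\R^n:\|x\|=1\}$. Put $J=\{2,\dots,n\}$, and for $x\in\R^n$ put $\bar x=(x_i)_{i\in J}\in\R^J$. For a real number $t$ let $t_+=\max(t,0)$.

A cone $K\subseteq\R^n$ is \emph{proper} if it is closed, convex and pointed and has interior points. Its \emph{polar} is $K^\perp=\{b:\ip bx\le0\text{ for all }x\in K\}$. We use three proper cones: the nonnegative orthant $\R^n_+$, the \emph{Lorentz cone}
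\[
\mathcal L^n=\{x\in\R^n:x_1\ge\|\bar x\|\},
\]
and the cone $\mathcal P^r$ of real positive semidefinite $r\times r$ matrices. In the last case $\R^n$, with $n=r(r+1)/2$, is identified with the space of real symmetric matrices under the inner product $\ip XY=\tr(XY)$.

\section{Preliminaries on the sphere}

We follow the conventions of \cite{FIN,BN}. Let $K$ be a proper cone. A function on $\Sp\cap\inte(K)$ is \emph{spherically convex} if it is convex along every minimal geodesic arc in this set, parametrized by arc length. For a symmetric matrix $A$ and $b\in\R^n$, define
\[
f_{A,b}:\Sp\cap\inte(K)\to\R,\qquad f_{A,b}(x)=\ip{Ax}x+\ip bx.
\]
We omit the constant term, which does not affect convexity.

Call $(u,v)$ a \emph{test pair} if $u\in\Sp$, $v\in\Sp\cap K$ and $\ip uv=0$. The next criterion is \cite[Proposition 2]{BN}; see also \cite[Proposition 2]{FN}. It results from differentiating $f_{A,b}((\cos t)v+(\sin t)u)$ twice at $t=0$.

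\begin{proposition}\label{pr:test}
The function $f_{A,b}$ is spherically convex if and only if
\begin{equation}\label{eq:test}
2\ip{Au}u-2\ip{Av}v\ge\ip bv
\end{equation}
for every test pair $(u,v)$.
\end{proposition}

The set of admissible vectors for $K$ is
\[
\B(K)=\{b\in\R^n:f_{A,b}\text{ is spherically convex for some symmetric }A\}.
\]
By \eqref{eq:test}, it is a convex cone that contains $K^\perp$ and is invariant under the orthogonal maps preserving $K$. Deleting coordinates from a vector of $\B(\R^n_+)$ gives an admissible vector for the smaller orthant, as one sees by passing to a principal submatrix of $A$.

We also need the classical optimality condition for minimax problems. It follows from Danskin's formula for the directional derivative of a maximum \cite{Dan} and the separation theorem.

\begin{proposition}\label{pr:minimax}
Let $T$ be a compact metric space and $U\subseteq\R^m$ an open set. Suppose that $\varphi:T\times U\to\R$ and its gradient $\nabla\varphi$ in the second variable are continuous. If $z\in U$ minimizes $\max_{\tau\in T}\varphi(\tau,\cdot)$, then $0$ is a convex combination of finitely many vectors $\nabla\varphi(\tau,z)$, where each $\tau$ maximizes $\varphi(\cdot,z)$.
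\end{proposition}

\section{Main results}

Up to the end of the proof of Theorem \ref{th:sharp}, we take $K=\R^n_+$. Vectors without positive components are admissible, with $A=0$. After a permutation and a positive scaling, it therefore suffices to consider $b_1=2$.

For $t\in\R$, $R\ge\sqrt{1+t^2}$ and $\theta\in[0,\pi/2]$, we use the abbreviations
\[
s=\sin\theta,\quad c=\cos\theta,\quad\alpha=s+tc,\quad\delta=c-ts,\quad
\rho=\sqrt{R^2-\alpha^2},\quad\kappa=\frac{\alpha c}\rho,
\]
the last one only when $\rho>0$. They satisfy
\begin{equation}\label{eq:ids}
c\delta=1-s\alpha,\qquad\rho^2=\delta^2+(R^2-1-t^2)\ge\delta^2.
\end{equation}
Define
\[
\Psi(\theta,t,R)=3\delta+\rho-\frac{2c}{1+s},\qquad
H(t,R)=\max_{0\le\theta\le\pi/2}\Psi(\theta,t,R).
\]
The function $H$ does not depend on $n$. It is nondecreasing in $R$, it is nonincreasing in $t$ for $t\ge0$, and
\begin{equation}\label{eq:H2}
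H(t,R)\ge\Psi(0,t,R)=1+\sqrt{R^2-t^2}\ge2.
\end{equation}
Finally, let
\[
\Q=\{a\in\R^n:a_1=1,\ 0\le a_i\le2/3\text{ for all }i\in J\},\qquad
A_a=-\tfrac12\big(e^1a\tp+a(e^1)\tp\big).
\]
For $a\in\Q$, the matrix $A_a$ is a Z-matrix of rank at most two, and $\ip{A_ax}x=-x_1\ip ax$.

The first lemma explains where $\Psi$ comes from.

\begin{lemma}\label{lem:min}
Let $a\in\Q$ and $\omega\in\Sp\cap\R^n_+$ with $\omega_1=0$. Put $t=\ip a\omega$, $R=\|a\|$ and $v=se^1+c\omega$. Then
\begin{equation}\label{eq:min}
\min_{u\in\Sp,\ u\perp v}\big[2\ip{A_au}u-2\ip{A_av}v\big]=2s-c\,\Psi(\theta,t,R).
\end{equation}
If $c>0$ and $\delta>0$, the minimum is attained at the vector $u$ given by
\begin{equation}\label{eq:u}
u_1=\frac{cN}2,\qquad\bar u=\frac1N\Big(\frac{\bar a}\rho-(s+\kappa)\bar\omega\Big),\qquad
\text{where }N=\sqrt{2+\frac{2\delta}\rho}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\ip av=\alpha$. The projections of $e^1$ and $a$ onto the hyperplane $v^\perp$ are $p=e^1-sv$ and $q=a-\alpha v$, and
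\[
\|p\|=c,\qquad\|q\|=\rho,\qquad\ip pq=1-s\alpha=c\delta.
\]
For $u\perp v$ we have $2\ip{A_au}u=-2\ip pu\ip qu$. Since $\dim v^\perp\ge2$, the largest eigenvalue of $pq\tp+qp\tp$ on $v^\perp$ is $\ip pq+\|p\|\|q\|=c(\delta+\rho)$. Moreover, $-2\ip{A_av}v=2s\alpha=2-2c\delta$. So the minimum is $2-c(3\delta+\rho)$. This equals the right side of \eqref{eq:min}, because $c^2/(1+s)=1-s$.

If $c,\delta>0$, then $p/c+q/\rho$ is an eigenvector for the largest eigenvalue, and its norm is $N$. Dividing by $N$ gives \eqref{eq:u}.
\end{proof}

Next we locate the angles at which $\Psi$ is largest.

\begin{lemma}\label{lem:max}
Let $t\ge0$ and $R\ge\sqrt{1+t^2}$, and let $\theta$ maximize $\Psi(\cdot,t,R)$ on $[0,\pi/2]$.
\begin{enumerate}[(i)]
\item If $t\ge2/3$, then $\theta=0$, so $H(t,R)=1+\sqrt{R^2-t^2}$.
\item If $t\le2/3$, then
\[
\theta\le\frac\pi6,\qquad\delta>0,\qquad0\le\kappa\le\frac56-\frac23s,\qquad\frac34\le\frac{c\rho}R\le1.
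\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ids}, $\rho$ vanishes for at most one angle. At all other angles, $\partial_\theta\alpha=\delta$ and $\partial_\theta\delta=-\alpha$ give
\begin{equation}\label{eq:der}
\partial_\theta\Psi=\frac2{1+s}-\alpha\Big(3+\frac\delta\rho\Big).
\end{equation}
This is negative whenever $\alpha(1+s)>2/3$. For $\delta\ge0$ that is immediate. For $\delta<0$, \eqref{eq:ids} gives $s\alpha\ge1$, and so $\alpha(3+\delta/\rho)\ge2\alpha\ge2>2/(1+s)$. Consequently, a maximizer $\theta>0$ must satisfy
\begin{equation}\label{eq:al}
\alpha(1+s)\le\frac23.
\end{equation}

(i) Here $\alpha\ge\frac23(s+c)\ge\frac23$, so \eqref{eq:al} fails for every $\theta>0$.

(ii) Here \eqref{eq:al} also holds if $\theta=0$, because then $\alpha=t$. As $\alpha\ge s$, we get $s(1+s)\le2/3$, and hence $s<1/2$. By \eqref{eq:ids} and \eqref{eq:al},
\[
c\rho\ge c\delta=1-s\alpha\ge\frac1{1+s}>0.
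\]
Therefore
\[
0\le\kappa=\frac{\alpha c^2}{c\rho}\le\alpha(1+s)c^2\le\frac23c^2\le\frac23\Big(\frac54-s\Big).
\]
Finally, $c\rho\le R$ and
\[
\frac{R^2}{c^2\rho^2}=\frac1{c^2}+\frac{\kappa^2}{c^4}\le\frac43+\frac49=\frac{16}9.\qedhere
\]
\end{proof}

We will also use the following observation, which shows that $\Psi$ is smooth in the range that matters:
\begin{equation}\label{eq:smooth}
\rho\ge\delta\ge\frac{\sqrt3}2-\frac13>\frac12\qquad\text{if }0\le\theta\le\frac\pi6\text{ and }0\le t\le\frac23.
\end{equation}

The next proposition provides our spherically convex functions. It says that for the matrices $A_a$, inequality \eqref{eq:test} need only be checked on the $n-1$ arcs joining $e^1$ to the other basis vectors.

\begin{proposition}\label{pr:rank2}
Let $a\in\Q$ and $b\in\R^n$ with $b_1=2$. Then $f_{A_a,b}$ is spherically convex if and only if
\begin{equation}\label{eq:system}
b_i\le-H(a_i,\|a\|)\qquad\text{for all }i\in J.
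\end{equation}
\end{proposition}

\begin{proof}
Put $h(t)=H(t,\|a\|)$ for $0\le t\le\|\bar a\|$. Every $v\in\Sp\cap\R^n_+$ has the form considered in Lemma \ref{lem:min}, and then $\ip bv=2s+c\ip b\omega$. So by Proposition \ref{pr:test} and \eqref{eq:min}, spherical convexity is equivalent to
\begin{equation}\label{eq:omega}
-\ip b\omega\ge h(\ip a\omega)\qquad\text{for all }\omega\in\Sp\cap\R^n_+\text{ with }\omega_1=0.
\end{equation}
Taking $\omega=e^i$ gives \eqref{eq:system}.

Conversely, assume \eqref{eq:system}, and fix $\omega$ as in \eqref{eq:omega} and $i\in J$. By Lemma \ref{lem:max} and \eqref{eq:smooth}, $h$ is Lipschitz on $[0,a_i]$. Let $t\in(0,a_i)$ be a point where $h$ is differentiable, and let $\theta$ be a corresponding maximizer. The function $h-\Psi(\theta,\cdot,\|a\|)$ has a minimum at $t$, so Lemma \ref{lem:max}(ii) gives
\[
h'(t)=\partial_t\Psi=-(3s+\kappa)\ge-\frac73s-\frac56\ge-2.
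\]
Since $h$ is nonincreasing and $2a_i\le2\le h(a_i)$, it follows that
\[
h(\ip a\omega)\le h(a_i\omega_i)\le h(a_i)+2a_i(1-\omega_i)\le(2-\omega_i)h(a_i).
\]
As $\omega_i(2-\omega_i)\le1$, we obtain $\omega_ih(\ip a\omega)\le h(a_i)$. Hence
\[
-\ip b\omega\ge\sum_{i\in J}\omega_ih(a_i)\ge\sum_{i\in J}\omega_i^2\,h(\ip a\omega)=h(\ip a\omega).\qedhere
\]
\end{proof}

To compare an arbitrary matrix with the matrices $A_a$, we need one elementary inequality.

\begin{lemma}\label{lem:quad}
Let $s,\kappa,\mu$ be real numbers with $0\le s\le\frac12$, $0\le\kappa\le\frac56-\frac23s$ and $\frac9{16}\le\mu\le\frac34$. Then, for all $y,z\in\R$,
\[
\tfrac12\big(y-(s+\kappa)z\big)^2-(1-s^2)z^2\le\mu y\big(y-(3s+\kappa)z\big).
\]
\end{lemma}

\begin{proof}
The right side minus the left side equals
\[
\big(\mu-\tfrac12\big)y^2-\big[(3\mu-1)s-(1-\mu)\kappa\big]yz+Dz^2,\qquad D=1-s^2-\tfrac12(s+\kappa)^2.
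\]
This expression is affine in $\mu$ and concave in $(s,\kappa)$. So it suffices to consider $\mu\in\{3/4,9/16\}$ and the four vertices of the domain of $(s,\kappa)$. The discriminant conditions for these two values of $\mu$ are $(5s-\kappa)^2/16\le D$ and $(11s-7\kappa)^2/64\le D$, respectively. They are verified by the following table.
\[
\begin{array}{c|cccc}
(s,\kappa)&(0,0)&(1/2,0)&(1/2,1/2)&(0,5/6)\\ \hline
(5s-\kappa)^2/16&0&25/64&1/4&25/576\\
(11s-7\kappa)^2/64&0&121/256&1/16&1225/2304\\
D&1&5/8&1/4&47/72
\end{array}
\]
\end{proof}

We can now describe all admissible vectors. Inequality \eqref{eq:BNnec} is proved in \cite{BN} by adding \eqref{eq:test} for two test pairs, so that $A$ cancels. We use the same principle with more pairs, which come from the optimality condition for the best $a\in\Q$.

\begin{theorem}\label{th:main}
Let $n\ge3$, $K=\R^n_+$ and $b\in\R^n$ with $b_1=2$. The following are equivalent:
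\begin{enumerate}[(i)]
\item $f_{A,b}$ is spherically convex for some symmetric matrix $A$;
\item there is $a\in\Q$ such that $b_i\le-H(a_i,\|a\|)$ for all $i\in J$;
\item there is $a\in\Q$ such that $x\mapsto\ip bx-x_1\ip ax$ is spherically convex.
\end{enumerate}
Moreover, each function $a\mapsto H(a_i,\|a\|)$ is convex on $\Q$.
\end{theorem}

\begin{proof}
For $t=a_i$ and $R=\|a\|$, \eqref{eq:ids} gives $\rho^2=\delta^2+\sum_{j\in J\setminus\{i\}}a_j^2$. For fixed $\theta$, the quantity $\delta$ is affine in $a$, so $\rho$ is the norm of an affine function of $a$. This proves the last assertion. Proposition \ref{pr:rank2} gives (ii)$\implies$(iii), and (iii)$\implies$(i) is trivial. We prove (i)$\implies$(ii) in three steps.

\medskip
\emph{Step 1: the choice of $a$.} For all $a\in\R^n$ with $a_1=1$, let
\[
\Phi(a)=\max\big\{b_i+\Psi(\theta,a_i,\|a\|):i\in J,\ 0\le\theta\le\pi/6\big\}.
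\]
Since $\Psi(\theta,|t|,R)\le\Psi(\theta,t,R)$, replacing every $a_i$ by $|a_i|$ does not increase $\Phi$. For $a\in\R^n_+$, Lemma \ref{lem:max} gives
\[
\Phi(a)=\max_{i\in J}\big[b_i+H(a_i,\|a\|)\big].
\]
If $a_i>2/3$ for some $i\in J$, replace $a_i$ by $2/3$. By Lemma \ref{lem:max}(i), the $i$-th term of this maximum does not change. The other terms do not increase, because $\|a\|$ decreases. Hence a minimizer of $\Phi$ on the compact set $\Q$ minimizes $\Phi$ on the whole hyperplane $a_1=1$. Fix such an $a\in\Q$ and put $R=\|a\|$. We have to show that $\Phi(a)\le0$.

By \eqref{eq:smooth}, Proposition \ref{pr:minimax} applies in a neighbourhood of $\bar a$. The gradient of $\Psi(\theta,a_i,\|a\|)$ with respect to $\bar a$ is
\[
g=\frac{\bar a}\rho-(3s+\kappa)\bar e^{\,i}.
\]
So there are finitely many pairs $(i_\ell,\theta_\ell)$ attaining the maximum $\Phi(a)$, with gradients $g^\ell$, and weights $w_\ell>0$, such that
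\begin{equation}\label{eq:stat}
\sum_\ell w_\ell=1,\qquad\sum_\ell w_\ell g^\ell=0.
\end{equation}

\medskip
\emph{Step 2: the test pairs.} Consider one of these pairs and drop the index $\ell$. We have $\Psi(\theta,a_i,R)=H(a_i,R)$, so Lemma \ref{lem:max}(ii) applies. Let $v=se^1+ce^i$, and let $u$ be given by \eqref{eq:u} with $\omega=e^i$. Then $(u,v)$ is a test pair. From \eqref{eq:min} and \eqref{eq:u} we obtain
\begin{gather}
2\ip{A_au}u-2\ip{A_av}v-\ip bv=-c\,\Phi(a),\label{eq:p1}\\
u_1\bar u-v_1\bar v=\frac c2\,g.\label{eq:p2}
\end{gather}
Given $\xi\in\R^J$, put
\[
y=\frac{\ip{\bar a}\xi}\rho,\qquad z=\xi_i,\qquad\mu=\frac{3c\rho}{4R}\in\Big[\frac9{16},\frac34\Big].
\]
Then $\ip g\xi=y-(3s+\kappa)z$. Since $N^2\ge2$, Lemma \ref{lem:quad} gives
\begin{equation}\label{eq:p3}
\ip{\bar u}\xi^2-\ip{\bar v}\xi^2\le\tfrac12\big(y-(s+\kappa)z\big)^2-c^2z^2
\le\frac{3c}{4R}\ip{\bar a}\xi\ip g\xi.
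\end{equation}

\medskip
\emph{Step 3: comparison with $A$.} With $c_\ell=\cos\theta_\ell>0$, define
\[
M=\sum_\ell\frac{w_\ell}{c_\ell}\big(v^\ell(v^\ell)\tp-u^\ell(u^\ell)\tp\big).
\]
This symmetric matrix has trace zero. By \eqref{eq:stat} and \eqref{eq:p2}, its entries in positions $(1,j)$, $j\in J$, vanish. By \eqref{eq:stat} and \eqref{eq:p3}, its $J\times J$ block is positive semidefinite. Diagonalizing this block, we can write
\[
M=\sum_{j\in J}\nu_j\big(\eta^j(\eta^j)\tp-e^1(e^1)\tp\big),
\]
where $\nu_j\ge0$ and each $\eta^j$ is a unit vector orthogonal to $e^1$.

Let $A$ be as in (i). Inequality \eqref{eq:test} for the test pairs $(\eta^j,e^1)$, together with $b_1=2$, gives
\[
\tr(AM)\ge\sum_{j\in J}\nu_j=\tr(A_aM).
\]
Now add \eqref{eq:test} for the pairs $(u^\ell,v^\ell)$ with weights $w_\ell/c_\ell$. Using the last inequality and then \eqref{eq:p1}, we get
\[
0\le-2\tr(AM)-\sum_\ell\frac{w_\ell}{c_\ell}\ip b{v^\ell}
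\le-2\tr(A_aM)-\sum_\ell\frac{w_\ell}{c_\ell}\ip b{v^\ell}=-\Phi(a).\qedhere
\]
\end{proof}

Condition \eqref{eq:BNsuff} is the case $a=e^1$ of \eqref{eq:system}. To see this, put
\[
\psi(s)=\Psi(\theta,0,1)=4c-\frac{2c}{1+s},\qquad s_*=\frac{\sqrt3-1}2,\qquad c_*=\sqrt{1-s_*^2}=\Big(\frac34\Big)^{1/4}.
\]
Up to a factor $2$, $\psi$ is the function maximized in the proof of \cite[Lemma 3]{BN}. Direct computation gives
\[
\psi(s_*)=2\beta,\qquad4s_*^2c_*=\gamma,\qquad\psi'(s)=4(s_*-s)\,\frac{1+s+s_*}{c(1+s)}.
\]
The last fraction is at least $1$, and for $s\le s_*$ it is at most $(1+s_*)/c_*<3/2$. Hence
\begin{align}
\psi(s)&\le2\beta-2(s-s_*)^2\qquad(0\le s\le1),\label{eq:psiup}\\
\psi(s)&\ge2\beta-3(s-s_*)^2\qquad(0\le s\le s_*).\label{eq:psilow}
\end{align}
In particular, $H(0,1)=2\beta$.

The following example shows that equality in \eqref{eq:BNnec} can occur with $b_1>0$ in every dimension, and that this requires a matrix that is not diagonal.

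\begin{example}\label{ex}
For every $n\ge3$ and $K=\R^n_+$, the function
\[
2x_1-2x_2-\tfrac52(x_3+\dots+x_n)-x_1^2-\tfrac12x_1x_2
\]
is spherically convex. Indeed, take $a=e^1+\frac12e^2$ and $R=\sqrt5/2$, and let $\theta\le\pi/6$. For $t=1/2$ we have $\rho=\delta$, so \eqref{eq:der} gives $\partial_\theta\Psi\le2-4s-2c\le0$. Thus $H(1/2,R)=2$. For $t=0$ we have
\[
\Psi=\psi(s)+\sqrt{c^2+\tfrac14}-c\le2\beta+1-\frac{\sqrt3}2<\frac52.
\]
So Proposition \ref{pr:rank2} applies.

In contrast, suppose that $A=\diag(d_1,\dots,d_n)$, $b_1=2$ and $f_{A,b}$ is spherically convex. For $i\in J$, the test pair $(e^i,e^1)$ gives $d_i-d_1\ge1$. The test pair $(c_*e^1-s_*e^i,\ s_*e^1+c_*e^i)$ then gives
\[
-b_i\ge\frac{2s_*+2(c_*^2-s_*^2)}{c_*}=\psi(s_*)=2\beta.
\]
Thus diagonal matrices cannot go beyond \eqref{eq:BNsuff}.
\end{example}

The next theorem measures how far arbitrary matrices can go beyond \eqref{eq:BNsuff}.

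\begin{theorem}\label{th:sharp}
Let $n\ge3$, $\beta=\sqrt{6\sqrt3-9}$ and $\gamma=\sqrt{14\sqrt3-24}$.
\begin{enumerate}[(i)]
\item The vector $(1,-y,\dots,-y)\tp$ belongs to $\B(\R^n_+)$ if and only if $y\ge\beta_n$, where
\[
\beta_n=\frac12\min_{0\le t\le2/3}H\Big(t,\sqrt{1+(n-1)t^2}\Big).
\]
\item We have
\[
\max\Big(1,\ \beta-\frac\gamma{n-1}\Big)<\beta_n<\beta,\qquad\beta_n=\beta-\frac\gamma n+O(n^{-2}).
\]
\item Every $b\in\B(\R^n_+)$ with $b_1>0$ satisfies
\begin{equation}\label{eq:sharp}
\sum_{i=2}^n(b_i+\beta b_1)_+\le\gamma b_1.
\end{equation}
If $\gamma$ is replaced by a smaller constant, this fails for all large $n$. If $\beta$ is replaced by a larger constant, it fails for all large $n$ with any fixed constant in place of $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{th:main} to $(2,-2y,\dots,-2y)\tp$. The solution set of \eqref{eq:system} in $\Q$ is convex and invariant under permutations of $J$. If it is nonempty, it therefore contains a vector $(1,t,\dots,t)\tp$.

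\medskip
(ii) Put $m=n-1\ge2$. Let $0\le t\le2/3$ and $R=\sqrt{1+mt^2}$, so that $\rho=\sqrt{\delta^2+(m-1)t^2}$. If $t>0$, then $H(t,R)>2$ by \eqref{eq:H2}. If $t=0$, then $H(t,R)=2\beta>2$. Hence $\beta_n>1$.

For the second lower bound, choose $\theta$ and $\varepsilon$ by
\[
s=s_*\Big(1-\frac1m\Big),\qquad\varepsilon=\frac{8s_*^2}m\Big(1-\frac3{4m}\Big).
\]
Since $8s_*^2<3/2$, we have $0<\varepsilon<3/(2m)<1$, and so $\varepsilon^2/(4-\varepsilon)^2<1/(4m)$. The Cauchy--Schwarz inequality gives $\rho\ge(1-\varepsilon)\delta+t\sqrt{(m-1)\varepsilon(2-\varepsilon)}$. Therefore
\[
\Psi(\theta,t,R)\ge\psi(s)-\varepsilon c+t\Big[\sqrt{(m-1)\varepsilon(2-\varepsilon)}-(4-\varepsilon)s\Big].
\]
The bracket is nonnegative, because
\[
\frac{(m-1)\varepsilon(2-\varepsilon)}{(4-\varepsilon)^2}
=\frac{(m-1)\varepsilon}8\Big(1-\frac{\varepsilon^2}{(4-\varepsilon)^2}\Big)
\ge s_*^2\Big(1-\frac1m\Big)\Big(1-\frac3{4m}\Big)\Big(1-\frac1{4m}\Big)\ge s^2.
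\]
From $c^2\le c_*^2+2s_*^2/m$ and $s_*^2<c_*^2/4$ we get $c\le c_*(1+\frac1{4m})$, and thus $\varepsilon c\le\frac{2\gamma}m(1-\frac1{2m})$. Together with \eqref{eq:psilow}, this gives, for every $t\in[0,2/3]$,
\[
H(t,R)\ge2\beta-\frac{2\gamma}m+\frac{\gamma-3s_*^2}{m^2}.
\]
As $\gamma=4s_*^2c_*>3s_*^2$, we conclude that $\beta_n>\beta-\gamma/m$.

For the upper bounds, Lemma \ref{lem:max} allows us to restrict to $\theta\le\pi/6$. There $\delta>1/2$ and $\rho\le\delta+(m-1)t^2/(2\delta)$. So \eqref{eq:psiup} gives
\begin{equation}\label{eq:up}
\Psi(\theta,t,R)\le2\beta-2(s-s_*)^2-4st+\frac{(m-1)t^2}{2\delta}.
\end{equation}
The right side is at most $2\beta-4s_*t+(m+1)t^2$, which is less than $2\beta$ for small $t>0$. Hence $\beta_n<\beta$.

Now let $m\ge3$ and $t=4s_*c_*/m<2/3$. Uniformly for $s\in[0,1/2]$, the last two terms of \eqref{eq:up} add up to $G(s)/m+O(m^{-2})$, where
\[
G(s)=-16s_*c_*s+\frac{8s_*^2c_*^2}{\sqrt{1-s^2}},\qquad G(s_*)=-2\gamma.
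\]
Let $L$ be a Lipschitz constant of $G$ on $[0,1/2]$. Since $-2(s-s_*)^2+L|s-s_*|/m\le L^2/(8m^2)$, we obtain $2\beta_n\le2\beta-2\gamma/m+O(m^{-2})$. With the lower bound, this proves the asymptotic formula.

\medskip
(iii) We may assume that $b_1=1$. Let $P=\{i\in J:b_i+\beta>0\}$ and $k=|P|$. If $k\le1$, then \eqref{eq:BNnec} bounds the left side of \eqref{eq:sharp} by $\beta-1<\gamma$. If $k\ge2$, delete the coordinates outside $\{1\}\cup P$ and average over the permutations of $P$. This shows that $(1,-y,\dots,-y)\tp\in\B(\R^{k+1}_+)$, where $y=-\frac1k\sum_{i\in P}b_i$. By (i) and (ii),
\[
\sum_{i\in P}(b_i+\beta)=k(\beta-y)\le k(\beta-\beta_{k+1})<\gamma.
\]

For the admissible vector $(1,-\beta_n,\dots,-\beta_n)\tp$, the left side of \eqref{eq:sharp} is $(n-1)(\beta-\beta_n)$, which tends to $\gamma$. With a larger constant in place of $\beta$, it tends to infinity.
\end{proof}

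We turn to the other two cones. Both are handled by the following lemma. Item (i) extends \cite[Theorem 1(iii)]{BN}, which is the case of two orthogonal points with equal weights. Item (ii) uses Bessel's inequality in the same way as \cite[Lemmas 2 and 3]{BN}.

\begin{lemma}\label{lem:gen}
Let $K$ be a proper cone and $b\in\R^n$.
\begin{enumerate}[(i)]
\item Let $z=\sum_\ell w_\ell v^\ell$ be a convex combination of points $v^\ell\in\Sp\cap K$ such that $\ip z{v^\ell}=1/2$ for all $\ell$. If $b\in\B(K)$, then $\ip bz\le0$.
\item Suppose that $\tau\ge0$ and $e\in\Sp$ satisfy $\ip bv+\tau\le\sqrt2\,\tau\ip ev$ for all $v\in\Sp\cap K$. Then $x\mapsto\ip bx-\frac\tau4\ip ex^2$ is spherically convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Averaging the equalities $\ip z{v^\ell}=1/2$ gives $\|z\|^2=1/2$. Hence $u^\ell=2z-v^\ell$ is a unit vector orthogonal to $v^\ell$. Expanding the products shows that
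\[
\sum_\ell w_\ell u^\ell(u^\ell)\tp=\sum_\ell w_\ell v^\ell(v^\ell)\tp.
\]
So when we average \eqref{eq:test} over the pairs $(u^\ell,v^\ell)$, the matrix $A$ cancels and $\ip bz\le0$ remains.

(ii) Let $A=-\frac\tau4ee\tp$, let $(u,v)$ be a test pair, and put $t=\ip ev$. Then $\ip eu^2\le1-t^2$, and so
\[
2\ip{Au}u-2\ip{Av}v\ge\tau\big(t^2-\tfrac12\big)\ge\tau\big(\sqrt2\,t-1\big)\ge\ip bv.\qedhere
\]
\end{proof}

The final remarks of \cite{BN} single out the Lorentz cone for further study. Its admissible vectors fill an open half-space, apart from the origin.

\begin{theorem}\label{th:lor}
For $n\ge3$,
\[
\B(\mathcal L^n)=\{b\in\R^n:b_1<0\}\cup\{0\}.
\]
For each $b$ in this set, some $A$ of rank at most one makes $f_{A,b}$ spherically convex.
\end{theorem}

\begin{proof}
For $b=0$ take $A=0$. If $b_1<0$, put
\[
\tau=-\frac{\|b\|^2}{2\sqrt2\,b_1}>0,\qquad e=e^1+\frac b{\sqrt2\,\tau}.
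\]
Then $\|e\|=1$. Every $v\in\Sp\cap\mathcal L^n$ has $\sqrt2\,v_1\ge1$, so $\sqrt2\,\tau\ip ev\ge\ip bv+\tau$. Thus Lemma \ref{lem:gen}(ii) applies.

Conversely, let $f_{A,b}$ be spherically convex. For a unit vector $\omega\perp e^1$, put $v^\pm=(e^1\pm\omega)/\sqrt2$. Adding \eqref{eq:test} for the test pairs $(v^-,v^+)$ and $(v^+,v^-)$ gives $b_1\le0$.

Suppose that $b_1=0$. Then both inequalities are equalities, so $v^\pm$ minimizes $\ip{Au}u$ among the unit vectors orthogonal to $v^\mp$. Hence $\ip{Av^\pm}\eta=0$, and therefore $\ip{Ae^1}\eta=0$, for every $\eta$ orthogonal to $e^1$ and $\omega$. Since $n\ge3$ and $\omega$ is arbitrary, $\ip{Ae^1}\eta=0$ for all $\eta\perp e^1$. It follows that $\ip{Av^+}{v^+}=\ip{Av^-}{v^-}$. Equality in \eqref{eq:test} now gives $\ip b\omega=0$ for every $\omega\perp e^1$, so $b=0$.
\end{proof}

For the positive semidefinite cone, the two parts of Lemma \ref{lem:gen} match exactly.

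\begin{theorem}\label{th:psd}
Let $r\ge3$, $K=\mathcal P^r$, and let $B$ be a real symmetric $r\times r$ matrix with eigenvalues $\lambda_1,\dots,\lambda_r$. The following are equivalent:
\begin{enumerate}[(i)]
\item $B\in\B(\mathcal P^r)$;
\item $\sum_i\lambda_ip_i\le0$ for all $p\in\R^r_+$ with $\sum_ip_i=1$ and $\sum_ip_i^2\le1/2$;
\item $\sum_i(\lambda_i+\tau)_+^2\le2\tau^2$ for some $\tau\ge0$;
\item $X\mapsto\ip BX-\ip CX^2$ is spherically convex for some symmetric matrix $C$.
\end{enumerate}
In particular, $\diag(1,-y,\dots,-y)\in\B(\mathcal P^r)$ if and only if $y\ge1+\sqrt{2-2/(r-1)}$.
\end{theorem}

\begin{proof}
By orthogonal invariance, we may assume that $B=\diag(\lambda)$, where $\lambda=(\lambda_1,\dots,\lambda_r)\tp$. Let $\Delta=\{p\in\R^r_+:\sum_ip_i=1\}$.

(i)$\implies$(ii): It suffices to consider the extreme points of the compact convex set $\{p\in\Delta:\|p\|^2\le1/2\}$. An extreme point with $\|p\|^2<1/2$ would be a vertex of $\Delta$, which is impossible. So let $\|p\|^2=1/2$. The $2^r$ matrices $V=\xi\xi\tp$ with $\xi_i=\pm\sqrt{p_i}$ are unit vectors in $\mathcal P^r$. Their mean is $Z=\diag(p)$, and each satisfies $\ip ZV=\|p\|^2=1/2$. Lemma \ref{lem:gen}(i) gives $\ip\lambda p=\ip BZ\le0$.

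(ii)$\implies$(iii): Since $r\ge3$, the centre of $\Delta$ satisfies $\sqrt2\,\|p\|<1$. By Lagrange duality under Slater's condition \cite[Theorem 28.2]{Roc}, there is $\tau\ge0$ such that $\ip\lambda p\le\tau(\sqrt2\,\|p\|-1)$ for all $p\in\Delta$. By homogeneity,
\[
\sum_i(\lambda_i+\tau)p_i\le\sqrt2\,\tau\|p\|\qquad\text{for all }p\in\R^r_+.
\]
Taking $p_i=(\lambda_i+\tau)_+$ gives (iii).

(iii)$\implies$(iv): By (iii), there is a diagonal matrix $E$ with $\|E\|=1$ such that $\sqrt2\,\tau E-(B+\tau I)$ is positive semidefinite. Every $V\in\mathcal P^r$ with $\|V\|=1$ has $\tr V\ge1$, and so
\[
\ip BV+\tau\le\ip{B+\tau I}V\le\sqrt2\,\tau\ip EV.
\]
By Lemma \ref{lem:gen}(ii), we can take $C=\frac12\sqrt\tau\,E$. The implication (iv)$\implies$(i) is trivial.

For the last assertion, (ii) says that $y\ge q$ whenever $q=p_1/(1-p_1)$ for some $p\in\Delta$ with $\|p\|^2\le1/2$. For given $p_1$, the least value of $\|p\|^2$ is $p_1^2+(1-p_1)^2/(r-1)$. This is at most $1/2$ exactly when $(q-1)^2\le2-2/(r-1)$.
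\end{proof}

\section{Final remarks}

We have determined the linear terms of the spherically convex quadratic functions for three families of self-dual cones. Three features of the answers stand out.
\begin{enumerate}
\item On the orthant, the sufficient condition \eqref{eq:BNsuff} is close to necessary. By \eqref{eq:sharp}, if $b$ is admissible, $b_1>0$ and $\varepsilon>0$, then at most $\gamma/\varepsilon$ indices $i\ge2$ satisfy $b_i\ge-(\beta-\varepsilon)b_1$, however large $n$ is.
\item The cost of one positive component depends on the cone. The threshold for $(1,-y,\dots,-y)$ tends to $\sqrt{6\sqrt3-9}$ on the orthant, while its analogue for eigenvalues tends to $1+\sqrt2$ on the positive semidefinite cone.
\item Quadratic parts of small rank produce all admissible vectors. Rank at most two suffices on the orthant, and rank at most one on the other two cones.
\end{enumerate}

We have not described the vectors $b$ that work for an arbitrary prescribed matrix $A$. Proposition \ref{pr:rank2} does this only for the matrices $A_a$, $a\in\Q$, with $b_1$ at its largest possible value $2$. It would also be interesting to determine $\B(K)$ for products of the cones considered here, and to decide whether a rank bound independent of the dimension holds for all self-dual cones.

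\end{document}
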